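# Instance-optimal Reinforcement Learning with unknown state-action equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

In many Markov decision processes (MDPs), the transition laws fall into a few classes, within which they agree up to a relabelling of the states. We ask how much a learner can gain from this when it is not given the classes and must also perform well if there are none. We answer for each MDP separately.

Fix any achievable regret guarantee for the average-reward criterion. The *oracle regret* of an MDP is the least regret on it of any learner meeting the guarantee, even one designed for that MDP alone. Given $d$, we construct one learner that keeps the guarantee and attains the oracle regret on every MDP with $C$ separated classes and supports of size $K$, where $CK\le d$. Both statements hold up to a factor $\tilde O(d)$ and an additive term with leading part $\tilde O(\sqrt{HdT})$, where $H$ bounds the bias span. The factor $d$ lost on the guarantee is unavoidable in general. Under a worst-case guarantee $B$, we also show that the oracle regret is at most of order $\min\{\sqrt{\kappa SA},S+\kappa\}\,HT/B$, where $\kappa$ is a coverability coefficient, and that this is tight up to logarithms.

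## 1 Introduction

Consider an undiscounted MDP $(\mathcal S,\mathcal A,p,\mu)$ with $S$ states, $A$ actions, known mean rewards $\mu\in[0,1]$ and an unknown kernel $p$. It is played for $T$ steps without reset. Maillard & Asadi (2018) observed that in grid-worlds of any size, the laws $p(\cdot|s,a)$ take only a handful of shapes.

**Definition 1 (Classes and separation)** *The profile of a pair $x=(s,a)$ is the vector $p(\cdot|x)$ sorted in decreasing order. A profile map is a bijection $\sigma_x:\{1,\dots,S\}\to\mathcal S$ that sorts it. Pairs with equal profiles form a class. We write $C$ for the number of classes and $K$ for the largest support size. The separation $\Delta$ is the largest number in $(0,1]$ such that unequal entries of a profile differ by at least $\Delta$, and unequal profiles differ by at least $\Delta$ in sup norm.*

Their central question is whether this structure still reduces the regret when the learner knows nothing about it. A learner that simply assumes the structure may fail when it is absent. The question thus becomes precise once we say what must be guaranteed on all MDPs. Let $\mathfrak R(\mathbb A,p)$ be the expected regret of a learner $\mathbb A$ on $p$.

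**Definition 2 (Guarantee and oracle regret)** *A guarantee is a function $B$ from kernels to $[0,\infty]$. A learner is $B$-safe if $\mathfrak R(\mathbb A,p)\le B(p)$ for all $p$, and $B$ is achievable if such a learner exists. The oracle regret is*
$$\mathfrak R_B^\star(p)=\inf\{\mathfrak R(\mathbb A,p):\ \mathbb A\text{ is }B\text{-safe}\}.$$

**Remark 1** *The guarantee may be minimax, variance-dependent, gap-dependent or of any other form. The learner in the infimum may depend on $p$: it is told the classes, the maps and all probabilities, and it only has to check them. Our goal is to match all these tailored learners with a single one.*

**Literature overview** Without structure, the minimax regret is $\tilde\Theta(\sqrt{HSAT})$ for large $T$ (Jaksch et al., 2010; Zhang & Ji, 2019; Zamir et al., 2026). With classes and maps given, Maillard & Asadi (2018) obtain $\tilde O(D\sqrt{KCT})$ for diameter $D$. For unknown classes, they and Asadi et al. (2019) provide clustering guarantees and experiments, but no regret bound. Maillard & Talebi (2024) refine confidence sets for known classes with unknown maps.

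Instance optimality usually concerns the coefficient of $\log T$ (Graves & Lai, 1997; Ok et al., 2018). Its finite-time versions have remainders that grow with the inverse gaps (Wagenmaker & Foster, 2023). Our benchmark is the optimum at horizon $T$, and our remainder involves no gap. Guessing a model and then verifying it goes back to Chernoff (1959); see also Karnin (2016). For bandits, trade-offs between favoured instances and the worst case are due to Lattimore (2015) and Marinov & Zimmert (2021). Coverability was introduced for episodic problems by Xie et al. (2023).

**Outline and contribution** Section 3 turns a short exploration into a guess of the structure. Section 4 contains the main result, Theorem 1, on instance optimality. Theorem 2 shows that its loss on the guarantee is necessary. Section 5 evaluates the oracle regret for worst-case guarantees. Proofs are in the appendices.

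## 2 Setup and notations

Let $N=SA$ and $x_t=(s_t,a_t)$. For $v:\mathcal S\to\mathbb R$, let $pv(x)$ and $\mathbb V_pv(x)$ be the mean and variance of $v$ under $p(\cdot|x)$, and put $\nabla_pv(s,a)=pv(s,a)-v(s)$. The squared Hellinger distance is $\mathrm{He}(P,Q)=\sum_i(\sqrt{P_i}-\sqrt{Q_i})^2$. We write $\mathrm{He}_{p,q}(x)=\mathrm{He}(p(\cdot|x),q(\cdot|x))$.

Fix $1\le H\le D$. All kernels belong to the set $\mathfrak P$ of those with diameter at most $D$ and optimal bias span at most $H$. Learners know $\mu,H,D,T$. Let $g_p$ be the optimal gain and $h_p$ the optimal bias, shifted into $[0,H]$. By the optimality equation (Puterman, 1994), the gap
$$\Gamma_p=g_p-\mu-\nabla_ph_p$$
lies in $[0,H+1]$ and vanishes along a *greedy* policy. We define
$$\mathfrak R(\mathbb A,p)=\max_{s_1}\mathbb E\sum_{t\le T}\big(g_p-\mu(x_t)\big).$$
Between bounded stopping times, the expected regret and the expected sum of gaps differ by at most $H$.

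Let $L=\lceil c_0\ln(2SADT)\rceil$, with $c_0$ a large absolute constant. The notation $\tilde O$ hides powers of $L$. "With high probability" means with failure probability $O(1/(HT))$, so failures add $O(1)$ to the regret.

## 3 Unknown classes: clustering

**Estimated classes** We first collect $n_0=\lceil\sqrt{HT}/(DN)\rceil$ transitions from every pair. The algorithm of Tarbouriech et al. (2021, Theorem 1) does so in any communicating MDP, with high probability, within $\tilde O(DNn_0+D^{3/2}S^2A)$ steps.

Put $\xi=\sqrt{L/n_0}$, and let $\hat\sigma_x$ sort the empirical law of $x$. Link two pairs when their sorted empirical laws are within $2\xi$ in sup norm. The $\hat C$ connected components are the estimated classes.

**Definition 3** *For an integer $1\le d\le S^2A$, a kernel is $d$-structured if $CK\le d$ and $\Delta>4\xi$.*

The second condition holds once $T>(16LDSA)^2/(H\Delta^4)$.

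**Plausible kernels** Let $\hat K=\min(S,\lfloor d/\hat C\rfloor)$. Let $n_t(k)$ count the visits to estimated class $k$ after the clustering and before time $t$. The set $\mathcal Q_t$ consists of the $q\in\mathfrak P$ such that, for each class $k$, the law $q(\hat\sigma_x(\cdot)|x)$

- is the same for all $x\in k$, and is supported on $\{1,\dots,\hat K\}$;
- is within squared Hellinger distance $2\hat KL/n_t(k)$ of the empirical law of the ranks $\hat\sigma_x^{-1}(s')$ seen in these visits, if $n_t(k)>0$.

**Lemma 1** *If $p$ is $d$-structured, then with high probability $p\in\mathcal Q_t$ for all $t$.*

## 4 C-Replan: a stopping criterion based on overruns

Maillard & Asadi (2018) proposed to end an episode when the observations contradict its model. We apply this idea to a learner instead of a policy. We run the best safe learner for a plausible model, and stop when it spends much more than it should under that model. Such an overrun is either bad luck or evidence against the model, and a small structure leaves room for little such evidence.

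**The algorithm** The inputs are an achievable guarantee $B$ and an integer $d$. Put
$$M=dL^3,\qquad \rho=L^2\sqrt{HdT}+LHM .$$
After the clustering, stage $j=0,1,\dots$ consists of a *cautious* block followed by a *trusting* block, each of length $2^j$. Let $W_j$ and $W'_j$ be their total rewards. Set $\underline g_0=0$ and $\underline g_j=2^{1-j}(W'_{j-1}-\rho)$.

Blocks are divided into episodes. An episode starting at time $t$ ends with its block, or when it has visited some class $k$ a total of $\max(1,n_t(k))$ times.

1. A trusting episode picks $q\in\mathcal Q_t$ with maximal gain, up to $1/T$, and plays its greedy policy.
2. A cautious episode considers all $q\in\mathcal Q_t$ with $g_q\ge\underline g_j$ and all $B$-safe learners $\mathbb A$. It picks a pair minimizing $\mathfrak R(\mathbb A,q)$, up to $1$, and runs a fresh copy of $\mathbb A$. It also ends at an *overrun*, that is, when the sum of $\Gamma_q(x_t)$ over the episode exceeds $4(\mathfrak R(\mathbb A,q)+H)$.

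The algorithm *gives up*, and runs a fixed $B$-safe learner until the end, in three cases:

- no candidate $q$ exists;
- $M$ episodes have been completed;
- for some $n$, the first $n$ steps of trusting block $j$ earn less than $n2^{-j}W_j-2\rho$.

The last test is in the spirit of regret balancing (Abbasi-Yadkori et al., 2020).

**Theorem 1 (Instance optimality of C-Replan)** *Let $B$ be any achievable guarantee, and put $\Lambda=\sqrt{HdT}+D^{3/2}S^2A$. Then*

*(i) for every $p\in\mathfrak P$, $\quad\mathfrak R(\text{C-Replan},p)=\tilde O\big(d\,B(p)+\Lambda\big)$;*

*(ii) for every $d$-structured $p$, $\quad\mathfrak R(\text{C-Replan},p)=\tilde O\big(d\,\mathfrak R^\star_B(p)+\Lambda\big)$.*

**Remark 2** *In the grid-worlds of Maillard & Asadi (2018), $CK$ is bounded independently of the size of the grid. Up to logarithmic factors and $\Lambda$, being told the whole MDP is then of no help to a safe learner.*

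The loss in (i) cannot be reduced at this level of generality.

**Theorem 2 (The factor $d$ is necessary)** *There is $c_1>0$ such that the following holds for all large $k$, all $2\le A\le e^{k/40}$, and all even $T$ above a polynomial in $k$ and $A$. Take $d=6k$, $S=2k+3$, $H=1$ and $D=9k$. There are a reward function and an achievable guarantee $B$ such that any learner with*
$$\mathfrak R(\mathbb A,p)\le c_1\,d\,B(p)/\ln T\quad\text{for all }p$$
*has regret at least $c_1\sqrt{AT/d}$ on some $d$-structured $p$ with $\mathfrak R_B^\star(p)=O(\sqrt{T/(Ad)}\,\ln T)$.*

Such a learner misses (ii) by a factor $\tilde\Omega(\sqrt A/d)$.

## 5 Known model: the value of the oracle regret

We now take $B$ constant. Let $w_x$ be the largest mass that a stationary state-action distribution of $q$ gives to $x$. Define
$$\kappa(q)=\sum_x\min(1,Hw_x)\in[1,SA],\qquad \Xi(q)=\min\big\{\sqrt{\kappa SA},\ S+\kappa\big\}.$$
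For example, suppose the state consists of a controlled part with $S_0$ values and an autonomous irreducible Markov chain. Then $\kappa\le HS_0A$, however large that chain is.

**Theorem 3 (Cost of verification)** *There is $B_0=\tilde O(\sqrt{HSAT}+HDS^2A)$ such that, for every constant $B\in[B_0,T]$ and every $q\in\mathfrak P$,*
$$\mathfrak R_B^\star(q)=\tilde O\big(\Xi(q)\,HT/B+HDS^2A\big).$$

**Theorem 4 (Matching lower bound)** *There is $c_2>0$ such that the following holds. Let $m,k$ be powers of two, $S=2mk+2$, $A\ge2$, $H\ge\log_2(2S)$ and $D\ge6Hk$. There is a kernel $q$ with $C=3$, $K=2$, $\Delta\ge1/(2H)$ and $mA/2\le\kappa=O(mA\ln S)$ such that, whenever $\sqrt{HSAT}\le B\le c_2T/\sqrt S$, some reward function gives*
$$\mathfrak R_B^\star(q)\ \ge\ \frac{c_2}{\ln S}\,\frac{\Xi(q)\,HT}{B}-H .$$

**Discussion** Take $d$ bounded, $T$ above a polynomial in the other parameters, and $B=B_0$. By Theorems 1 and 3, C-Replan has the minimax rate $\tilde O(\sqrt{HSAT})$ on all MDPs, and regret
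$$\tilde O\big(\sqrt{H\kappa T}\big)$$
on the structured ones, without knowing $\kappa$. By Theorem 4, this is optimal for bounded $A$. The case $k=1$ gives MDPs with three classes on which no learner with the minimax rate gains more than logarithmic factors.

## Conclusion

Unknown equivalence classes can be exploited on each MDP nearly as well as the required guarantee allows. The results are statistical, and C-Replan is not computationally efficient. It needs bounds $H$, $D$ and $d$. Our separation condition concerns the entries within a profile as well as distinct profiles, so it is stronger than that of Maillard & Asadi (2018). We do not know whether the factor $d$ is needed in Theorem 1(ii), or in Theorem 1(i) for constant guarantees.

## A Concentration inequalities

For $v$ with values in $[0,V]$,
$$|(p-q)v|\le2\sqrt{\mathbb V_pv\cdot\mathrm{He}_{p,q}}+V\,\mathrm{He}_{p,q},\qquad \mathbb V_qv\le2\mathbb V_pv+2V^2\mathrm{He}_{p,q},\tag{1}$$
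$$\mathbb V_pv\le\nabla_p(V-v)^2+2V(\nabla_pv)^+.\tag{2}$$
For (1), center $v$ at $pv$, and use $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$ and $q\le2p+2(\sqrt q-\sqrt p)^2$. For (2), put $\bar v=V-v$ and write $\mathbb V_pv=\nabla_p\bar v^2+\bar v(s)^2-(p\bar v)^2$.

Each of the following standard bounds fails with probability at most $e^{-L}$. We use them a number of times polynomial in $S,A,T,L$.

- **(Types)** The empirical law of $n$ draws from a law on $K$ points, with $\ln(n+1)\le L$, is within squared Hellinger distance $2KL/n$ of that law.
- **(Freedman)** If $Z_t\le b$ are martingale differences with conditional variances $v_t$, then $\sum_{t\le n}Z_t\le b^{-1}\sum_{t\le n}v_t+bL$ for all $n$.
- **(Median)** The median of $8L+1$ independent copies of a variable is within two standard deviations of its mean.

**Proof of Lemma 1:** By Hoeffding's inequality, all initial empirical probabilities are within $\xi$ of the truth with high probability. Since $\Delta>4\xi$, each $\hat\sigma_x$ is then a profile map, and two pairs are linked exactly when their profiles agree. Hence $\hat C=C$ and $\hat K\ge K$. Given the initial data, the later ranks in a class are i.i.d. with its profile as their law. Apply (Types) for each class and sample size. □

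## B Regret analysis of C-Replan

**Lemma 2** *Let $q_t\in\mathfrak P$ be a predictable sequence, defined between two stopping times bounded by $T$, and constant on each of at most $M$ intervals. With high probability in the MDP $p$, if $\mathcal E=\sum_t\mathrm{He}_{p,q_t}(x_t)\le16dL^2$, then on every interval $I$,*
$$\Big|\sum_{t\in I}\big(g_{q_t}-\mu(x_t)-\Gamma_{q_t}(x_t)\big)\Big|\le\rho/2 .$$

**Proof:** Put $h_t=h_{q_t}$, $e_t=(q_t-p)h_t(x_t)$ and $\mathcal V=\sum_t\mathbb V_ph_t(x_t)$. The summand equals $\nabla_ph_t(x_t)+e_t$ and is at most $1$. Hence $(\nabla_ph_t(x_t))^+\le1+|e_t|$.

Sum (2) over $t$. The terms $\nabla_p(H-h_t)^2$ telescope to at most $MH^2$, plus a martingale with total variance at most $4H^2\mathcal V$. By (Freedman) with $b=8H^2$, and by (1),
$$\mathcal V\le4H\Big(T+\sum|e_t|\Big)+2MH^2+16H^2L,\qquad \sum|e_t|\le2\sqrt{\mathcal V\mathcal E}+H\mathcal E .$$
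Thus $\mathcal V\le\bar{\mathcal V}$, a constant multiple of $HT+H^2M$.

Next, $\sum_{t\in I}\nabla_ph_t(x_t)$ is within $MH$ of a sum of martingale differences. Apply (Freedman) to both signs, with $b=\sqrt{\bar{\mathcal V}/L}$. The quantity in the lemma is at most
$$MH+4\sqrt{\bar{\mathcal V}L}+2\sqrt{\bar{\mathcal V}\mathcal E}+H\mathcal E=O\big(L\sqrt{HdT}+HM\big)\le\rho/2.\qquad\square$$

The clustering costs $\tilde O(\Lambda)$, and $\rho=\tilde O(\Lambda)$. There are at most $L$ blocks.

**Proof of Theorem 1(i):** Each cautious episode, and the run after giving up, is an initial segment of a run of a $B$-safe learner. Gaps are nonnegative, so its expected sum of gaps, given the past, is at most $B(p)+H$. There are at most $M+1$ such runs.

Suppose trusting block $j$ lasts $n$ steps. Its reward test had not fired after $n-1$ steps, so its regret is at most
$$1+(n-1)(g_p-2^{-j}W_j)+2\rho\ \le\ 1+(2^jg_p-W_j)^++2\rho .$$
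By Lemma 2 with $q_t\equiv p$, the quantity $2^jg_p-W_j$ is at most $\rho/2$ plus the sum of gaps in cautious block $j$. The expected regret after the clustering is therefore $O(M(B(p)+H)+L\rho)$. □

**Proof of Theorem 1(ii):** Work on the event of Lemma 1. Let $q_t$ be the model of the current episode, defined until the algorithm gives up.

*Total model error.* Both $p$ and $q_t$ were plausible when the episode began. By the triangle inequality and the doubling rule, the $n$-th visit to a class has $\mathrm{He}_{p,q_t}(x_t)\le16\hat KL/n$. Hence $\mathcal E\le16dL^2$. We may thus assume that the conclusion of Lemma 2 holds both for $(q_t)$ and for the constant sequence $p$.

*Trusting blocks.* On any interval $I$, the reward is at most $|I|g_p+\rho/2$. In a trusting block, $\Gamma_{q_t}(x_t)=0$ and $g_{q_t}\ge g_p-1/T$, so the first $n$ steps earn at least $ng_p-\rho$. These two facts show that the reward test never fires, and that
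$$0\le2^j(g_p-\underline g_j)\le4\rho .$$
In particular, $p$ is a candidate in every episode.

*Cautious blocks.* Since $p$ is a candidate, every chosen pair has $\mathfrak R(\mathbb A,q)\le\mathfrak R_B^\star(p)+1$. The overrun rule then bounds the sum of $\Gamma_q$ over an episode by $O(\mathfrak R_B^\star(p)+H)$. By Lemma 2, the regret of cautious block $j$ is at most
$$2^j(g_p-\underline g_j)+\sum_{t\in\text{block}}\Gamma_{q_t}(x_t)+\rho/2 .$$
The regret of all blocks is therefore $O(M(\mathfrak R_B^\star(p)+H)+L\rho)$. It remains to show that, with high probability, fewer than $M$ episodes are completed.

*Number of episodes.* Call an episode *unlucky* if it overruns although its sum of $\mathrm{He}_{p,q}(x_t)$ is at most $1/16$. We claim that, given the past, an episode is unlucky with probability at most $1/2$.

Truncate the episode just before any transition that would take this sum above $1/16$. Under $p$, the product
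$$\prod_t\frac{\sqrt{q(s_{t+1}|x_t)/p(s_{t+1}|x_t)}}{1-\mathrm{He}_{p,q}(x_t)/2}$$
has mean one, and the product of its denominators is at least $31/32$. The laws of the truncated episode under $p$ and $q$ thus have Hellinger affinity at least $31/32$. Their total variation distance is at most $1/4$. Under $q$, an overrun has probability at most $1/4$, by Markov's inequality. The claim follows.

An episode that is not unlucky ends with a block, ends by doubling, or contributes more than $1/16$ to $\mathcal E$. There are at most $L+dL+256dL^2\le M/4$ of these. Completing $M$ episodes would therefore require $3M/4$ unlucky ones. By the Azuma–Hoeffding inequality, this has probability at most $e^{-M/8}$. □

## C Necessity of the factor $d$ (proof of Theorem 2)

**Construction** Put $m=A-1$, $\theta=\sqrt{mk/T}$ and $\eta=\sqrt{k/(300T)}$. The states are a hub with reward $0$, states $\oplus,\ominus$ with rewards $1,0$, and $2k$ tags $(l,\pm)$ with reward $1/2+\theta$. Every state other than the hub returns to it. The MDP is thus a bandit with $T/2$ rounds.

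For $z\in\{\pm1\}^k$, define $p_z$ as follows. Actions $1,\dots,m$ lead to $\oplus$ or $\ominus$ with equal probabilities. Action $0$ draws $l$ uniformly, and then the sign $+$ with probability $b_l+\eta z_l$, where $b_l=1/4+l/(8k)$. For large $T$, this kernel lies in $\mathfrak P$ and has $C=3$, $K=2k$ and $\Delta\ge1/(16k^2)$. It is therefore $d$-structured.

For each $i\le m$, draw a list $Z_i$ of $n=\lceil e^{k/40}\rceil$ independent uniform sign vectors. Let $P_i$ be the law of $T/2$ tags when $z$ is uniform in $Z_i$. Let $\bar P$ be their law when $z$ is uniform in $\{\pm1\}^k$.

For each $z$, the likelihood ratio of these tags against $\eta=0$ has second moment at most $(1+6\eta^2)^{T/2}\le e^{k/100}$. Hence $\mathbb E\,\mathrm{TV}(P_i,\bar P)\le\sqrt{e^{k/100}/n}$. Also $\mathbb P(\langle z,z'\rangle>k/2)\le e^{-k/8}$ for independent $z,z'$. For large $k$, we can thus fix lists in which all pairwise inner products are at most $k/2$, and
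$$\frac1m\sum_i\mathrm{TV}(P_i,\bar P)\le\frac1{16}.\tag{3}$$

For $z\in Z_i$, let $p'_z$ be $p_z$ with the probability of $\oplus$ under action $i$ raised to $1/2+2\theta$. Let $B$ be a large constant times $\sqrt{mT/k}\,\ln T$ on these kernels, and $\infty$ elsewhere.

**A tailored learner** Fix $z\in Z_i$. The statistic $z_l(\mathbb I\{+\}-b_l)$ has mean $\eta$ under $z$, and mean at most $\eta/2$ under any other listed vector. The learner tests $z$ with $O(\eta^{-2}\ln T)$ plays of action $0$. If the test passes, it plays action $i$ a further $O(\theta^{-2}\ln T)$ times. Otherwise it does so for every action. It then commits to the best of the actions tried.

On every $p'_{z'}$, its regret is $O((\theta T/k+m/\theta)\ln T)$, so it is $B$-safe. On $p_z$, its regret is $O(\theta^{-1}\ln T)$.

**Lower bound** For small $c_1$, the learner in the theorem has regret at most $\theta T/32$ on each $p'_z$. Let $N_i$ count its plays of action $i$ at the hub. Under $p'_z$ with $z\in Z_i$, Markov's inequality gives $N_i>T/4$ with probability at least $7/8$.

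Let $n^*=\lfloor1/(512\theta^2)\rfloor\le T/4$. Stop the process before play $n^*+1$ of action $i$. The Kullback–Leibler divergence between the stopped laws under $p_z$ and $p'_z$ is at most $16\theta^2n^*\le1/32$. By Pinsker's inequality, $N_i>n^*$ with probability at least $3/4$ under $p_z$.

Let $Y$ be the fraction of actions $i$ with $N_i>n^*$. By (3), $Y$ has mean at least $11/16$ when the tags follow $\bar P$. By (3) again, it has mean at least $5/8$ under some listed $p_z$. The regret there is at least $\frac58\theta m(n^*+1)=\Omega(\sqrt{mT/k})$. □

## D Verifying a model (proof of Theorem 3)

Here $q$ is known to the learner, $h=h_q$, and $p$ is the true kernel.

### D.1 Flows and sample collection

Write $f(y)=\sum_xf_xy(x)$. A *flow* of $q$ is a vector $f\ge0$ with $f(\nabla_qv)=0$ for all $v$. Flows of mass one are the stationary state-action distributions. For $\gamma\in(0,1]$, define the cost $c=\gamma+\Gamma_q\le3H$ and the norm
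$$\|y\|_q=\max\{f(|y|):\ f\text{ a flow of }q,\ f(c)\le1\}.$$
The norm $\|y\|_p$ uses flows of $p$ and the same cost. Put $V=3HD$.

**Lemma 3** *Let $y\ge0$ be nonzero.*

*(a) We have $\max y\le2V\|y\|_q$. In the MDP $q$, between bounded stopping times, $\mathbb E\sum y(x_t)\le\|y\|_q(\mathbb E\sum c(x_t)+V)$. The same holds with $p$ in place of $q$.*

*(b) In the MDP $q$, some policy $\pi_y$ ensures, with probability $1-e^{-L}$ and for all $n$, that $\sum_{t\le n}c(x_t)\le2\sum_{t\le n}y(x_t)/\|y\|_q+10VL$.*

*(c) If $\|\mathrm{He}_{p,q}\|_q\le1/(20V)$, then $\|y\|_p\le4\|y\|_q$.*

**Proof:** Normalize $\|y\|_q=1$. The reward $y-c$ then has optimal gain zero. So there is $v$ with $\nabla_qv\le c-y$, with equality along a policy $\pi_y$. Since $\nabla_qv\le3H$ and the diameter is at most $D$, we may take $0\le v\le V$. Part (a) follows.

The functions $v^+=v/2+v^2/(4V)$ and $v^-=v-v^2/(4V)$ take values in $[0,V]$. As functions of $v$, they have slopes in $[1/2,1]$. Hence
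$$\nabla_qv^+\ge\frac c2-y+\frac{\mathbb V_qv^+}{4V}\ \text{ along }\pi_y,\qquad \nabla_qv^-\le c-\frac y2-\frac{\mathbb V_qv^-}{4V}\ \text{ everywhere}.$$
Summing the first inequality and applying (Freedman) with $b=4V$ gives (b).

By (1), the second inequality gives $\nabla_pv^-\le c-y/2+5V\mathrm{He}_{p,q}$. Integrating against flows of $p$ yields, for every $y$,
$$\|y\|_p\le\|y\|_q\,(2+10V\|\mathrm{He}_{p,q}\|_p).$$
Taking $y=\mathrm{He}_{p,q}$ shows that $\|\mathrm{He}_{p,q}\|_p\le1/(5V)$, and (c) follows. □

**Collecting samples** For $m\ge0$, let $\tau(m)$ be the least cost $f(c)$ of a flow $f\ge m$ of $q$. By (a), rounding $m$ up increases $\tau$ by at most $2V|\mathrm{supp}\,m|$.

The following routine collects $m_x$ transitions from each $x$, for integer $m$; compare Al-Marjani et al. (2023). Let $U$ be the set of pairs whose quota is unmet. Follow $\pi_y$, with $y=\sum_{x\in U}\mathbb I_x/m_x$, until $U$ shrinks, and repeat.

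We have $\|y\|_q\ge|U|/\tau(m)$. Let $P_i$ be the sum of $y(x_t)$ while $|U|=i$. Then $P_1+\dots+P_i\le i$, and summation by parts gives $\sum_iP_i/i\le L$. If $p=q$, part (b) therefore bounds the cost, with high probability, by
$$2L\tau(m)+10VL|\mathrm{supp}\,m|.$$
The routine raises an *alarm* as soon as its cost exceeds this amount. Its cost is thus controlled in every MDP. We view each call as reading fresh independent stacks of transitions, one per pair.

### D.2 The audit

Put $e=(p-q)h$. Call $p$ *$\gamma$-close* if $\|\mathrm{He}_{p,q}\|_q\le1/(20V)$ and $\|e\|_q\le1/4$.

**Lemma 4** *For $\gamma\ge1/(8T)$, there is a procedure with expected cost $\tilde O(\Xi H/\gamma+HDS^2A)$ in every MDP. With high probability, it raises no alarm if $p=q$, and it raises one if $p$ is not $\gamma$-close.*

**Proof:**

*A rough check.* Let $f^\circ$ maximize $\sum_x\ln f_x$ among flows of cost at most one. First-order optimality gives $\|1/f^\circ\|_q\le N$. Collect $m=\lceil160VSLNf^\circ\rceil$ and put $r_x=8SL/m_x$, so that $\|r\|_q\le1/(20V)$. Raise an alarm if some empirical law is at squared Hellinger distance more than $r_x/4$ from $q(\cdot|x)$.

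This costs $\tilde O(HDS^2A)$. By (Types), with high probability it passes if $p=q$, and it raises an alarm unless $\mathrm{He}_{p,q}\le r$. Assume the latter inequality from now on, and define
$$\omega=\min\{H^2,\ 1+2\mathbb V_qh+2H^2r\},\qquad \Sigma=6H/\gamma .$$
By (1), $\omega\ge\max(1,\mathbb V_ph)$. By (2) and $\nabla_qh\le1$, we have $\|\mathbb V_qh\|_q\le2H/\gamma$. Hence $\|\omega\|_q\le\Sigma$.

*Levels.* For $u\in\{\Sigma2^{-1},\dots,\Sigma2^{-L}\}$, put $b_x=u/\omega_x$ and $\theta_x=b_xe(x)$. Call a set $G$ of pairs *admissible* if $\tau(b\mathbb I_G)\le1$. Subsets of admissible sets are admissible. Let $X_u$ be the union of all admissible sets. Since $\|\mathbb I_x\|_q\le w_x/\gamma$,
$$u|G|\le\Sigma\ \text{ for admissible }G,\qquad u|X_u|\le\sum_x\omega_x\|\mathbb I_x\|_q\le\Sigma\kappa.\tag{4}$$

Put $\zeta=L^{-4}$. It suffices to raise an alarm unless, at every level,
$$\sum_{x\in G}|\theta_x|=O(L^2\zeta)\quad\text{for all admissible }G.\tag{5}$$
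Indeed, let $f$ be a flow of cost at most one. The set $\{x:u<f_x\omega_x\le2u\}$ is admissible, and $f_x|e(x)|\le2|\theta_x|$ on it. Pairs below the last level contribute at most $NH\Sigma2^{-L}$. So (5) gives $f(|e|)\le1/4$.

To *measure $U$ at precision $\delta$*, collect $\lceil b_xu/\delta^2\rceil$ transitions from each $x\in U$, and average $b_x(h(s')-qh(x))$. This gives independent unbiased estimates $\hat\theta_x$ with variances at most $\delta^2$. The cost is
$$\tilde O\big(\tau(b\mathbb I_U)\,u/\delta^2+V|U|\big).$$
We give two tests of (5), and use the one with the smaller cost bound. In both, the terms $V|U|$ add up to $\tilde O(VN)$.

*First test, of cost $\tilde O(\Sigma\sqrt{\kappa N})$.* It combines a quadratic statistic (Ingster & Suslina, 2003) with Levin's randomized allocation of effort (see Goldreich, 2014; Levi et al., 2013).

Partition $X_u$ by repeatedly removing a largest admissible subset. Call the parts $G_i$, their sizes $k_i$, and let $k(x)$ be the size of the part containing $x$. If $j$ elements of an admissible set $G$ remain, the next part has size at least $j$. Hence $\sum_{x\in G}1/k(x)\le L$.

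For each $i$ and each $0\le j\le\lceil\log_2N\rceil$, do the following independently with probability $\min(1,L2^{-j})$. Set $\delta^2=2^{-j}\zeta^2k_i^{-3/2}$. Measure $G_i$ twice and form $Z=\sum_{x\in G_i}\hat\theta_x\hat\theta'_x$. Raise an alarm if the median of $8L+1$ copies of $Z$ exceeds $2\sqrt{k_i}\,\delta^2$.

The mean of $Z$ is $E_i=\sum_{G_i}\theta_x^2$, and its variance is at most $k_i\delta^4+2\delta^2E_i$. By (Median), there is no alarm if $p=q$. In general, the median is at least $E_i/2-6\sqrt{k_i}\,\delta^2$. So this step raises an alarm if $a_i:=k_iE_i/\zeta^2\ge20\cdot2^{-j}$.

A part with $a_i\ge20/N$ is tested at such a scale with probability at least $\min(1,La_i/40)$. The other parts contribute at most $20$ to $\sum_ia_i$. An alarm is therefore raised with high probability unless $\sum_ia_i<60$. In that case, for admissible $G$,
$$\sum_{x\in G}|\theta_x|\le\Big(\sum_{x\in G}\frac1{k(x)}\Big)^{1/2}\Big(\sum_ik_iE_i\Big)^{1/2}\le\zeta\sqrt{60L}.$$
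The expected cost is $\tilde O(\sum_iuk_i^{3/2})$. By (4), $\sum_iuk_i^{3/2}\le|X_u|\sqrt{u\Sigma}\le\Sigma\sqrt{\kappa N}$.

*Second test, of cost $\tilde O(\Sigma(S+\kappa))$.* For each power of two $n\le N$, start from $Y=X_u$ and repeat the following until $Y$ is empty.

1. Replace $Y$ by the union of a maximal family of disjoint admissible $n$-subsets of $Y$, discarding the rest. Then $\tau(b\mathbb I_Y)\le|Y|/n$.
2. Take $Y^\circ\subseteq Y$ from Lemma 5 below. Form $U$ by keeping each element of $Y^\circ$ independently with probability $\alpha=\min(1,L/n)$.
3. Measure $U$ at precision $\zeta/n$, and repeat this $8L+1$ times. Raise an alarm if the median of some $\hat\theta_x$ exceeds $2\zeta/n$ in absolute value. Remove $Y^\circ$ from $Y$.

There are at most $L$ rounds. With high probability, there is no alarm if $p=q$. By Lemma 5 and (4), a round with $Y\neq\emptyset$ has expected cost $\tilde O(u|Y|+unS)=\tilde O(\Sigma(\kappa+S))$.

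Call $x$ *$n$-large* if $|\theta_x|>4\zeta/n$. If the sets $Y^\circ$ contain $n$ such pairs in total, then with high probability one is selected and raises an alarm. An admissible $G$ meets each discarded set in fewer than $n$ pairs, by maximality. So, without an alarm, $G$ contains at most $(n-1)(L+1)$ pairs that are $n$-large. Summing over the dyadic ranges of $|\theta_x|$ gives (5). □

**Lemma 5** *Every nonempty set $Y$ of pairs has a subset $Y^\circ$ with $|Y^\circ|\ge|Y|/2$ and the following property. If $U$ keeps each element of $Y^\circ$ independently with probability $\alpha$, then*
$$\mathbb E\,\tau(b\mathbb I_U)\le\big(2\alpha+2(S+1)L/|Y|\big)\,\tau(b\mathbb I_Y).$$

**Proof:** By linear programming duality, $\tau(m)$ is the maximum of $m(y)$ over the functions $y=c-\nabla_qv\ge0$. For $x=(s,a)$, we have $b_xy(x)=\langle\phi_x,(1,v)\rangle$, where
$$\phi_x=b_x\big(c(x),\ \mathbb I_s-q(\cdot|x)\big)\ne0.$$

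Work in the span of $(\phi_x)_{x\in Y}$. There exist Lewis weights (Lewis, 1978; Cohen & Peng, 2015), namely numbers $\lambda_x>0$ with
$$Q=\sum_{x\in Y}\phi_x\phi_x^\top/\lambda_x,\qquad \lambda_x^2=\phi_x^\top Q^{-1}\phi_x,\qquad \sum_x\lambda_x\le S+1 .$$
Put $\beta_{xz}=\phi_x^\top Q^{-1}\phi_z/\lambda_z$. Then $\phi_x=\sum_z\beta_{xz}\phi_z$, $\ |\beta_{xz}|\le\lambda_x$, and $\sum_x\beta_{xz}^2/\lambda_x=1$.

Let $\bar\lambda=2(S+1)/|Y|$ and $Y^\circ=\{x:\lambda_x\le\bar\lambda\}$. The sum $Z_z=\sum_{x\in Y^\circ}(\mathbb I\{x\in U\}-\alpha)\beta_{xz}$ has independent centered terms bounded by $\bar\lambda$, and variance at most $\alpha\bar\lambda$. Hence $\mathbb Ee^{Z_z/\bar\lambda}\le e^{\alpha/\bar\lambda}$, and so $\mathbb E\max_zZ_z^+\le\alpha+\bar\lambda L$. Finally, for every feasible $y$,
$$\sum_{x\in U}b_xy(x)=\alpha\sum_{x\in Y^\circ}b_xy(x)+\sum_{z\in Y}Z_zb_zy(z)\le\big(\alpha+\max_zZ_z^+\big)\,\tau(b\mathbb I_Y).\qquad\square$$

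### D.3 A safe learner tailored to $q$

Run the audit for $\gamma=1,1/2,\dots$, down to the first value at most $B/(4T)$. Then follow the greedy policy of $q$. At any alarm, switch to the algorithm of Zamir et al. (2026). Given a span bound, that algorithm has regret $\tilde O(\sqrt{HSAT}+HS^2A)$ with high probability in every weakly communicating MDP.

If $p=q$, then with high probability there is no alarm. Since $\Gamma_q\le c$, the regret is $\tilde O(\Xi HT/B+HDS^2A)$.

It remains to check safety. Suppose that $p$ is $\gamma$-close. By Lemma 3(c), $\|e\|_p\le1$. Every flow $f$ of $p$ satisfies
$$f(\Gamma_p)=(g_p-g_q)f(1)+f(\Gamma_q)-f(e).$$
Taking $f$ of mass one with $f(\Gamma_p)=0$ gives $g_p-g_q\le\gamma$. The identity then gives $\|\Gamma_p\|_p\le2$.

By Lemma 3(a), the next audit has an expected sum of gaps at most $2V$ plus four times its expected cost. If $\gamma$ is the last value, the greedy phase contributes at most $2\gamma T+2V\le B/2+2V$. The regret of the first audit is at most its length, and hence at most its cost. With high probability, no audit is passed at a scale where $p$ is not close.

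Since $\Xi\le SA$, the regret on any $p$ is at most
$$B/2+\tilde O\big(HSAT/B+\sqrt{HSAT}+HDS^2A\big).$$
This is at most $B$ when $B\ge B_0$. □

## E Lower bound on the oracle regret (proof of Theorem 4)

For $k=1$, the argument is essentially that of Lattimore (2015). For larger $k$, we use a random-sign mixture, as in Ingster & Suslina (2003), against adaptive sampling.

**Construction** Put $\theta=64B/T\le1/4$ and $\varepsilon=\theta/8$. The states are a hub $o$, the nodes of a complete binary tree with $mk$ leaves, and two states $\oplus,\ominus$.

- At $o$, action $1$ is a self-loop with reward $1/2+\varepsilon$. The other actions lead to the root.
- In the first $\log_2m$ levels, action $1$ goes left and the others go right. The $m$ nodes so reached are the *doors*. From a door downwards, the child is uniform, whatever the action.
- A leaf pair $x$ leads to $\oplus$ with probability $1/2+\theta_x$, and to $\ominus$ otherwise.
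- The states $\oplus,\ominus$ pay $1,0$. They return to $o$ with probability $1/H$, and otherwise stay put. All remaining rewards are $1/2$.

The kernel $q$ has $\theta_x\equiv0$. An *alternative* has $\theta_x=\pm\theta$ for one action at each leaf below a single door, and $\theta_x=0$ elsewhere.

An excursion from $o$ has mean length $\ell\in[H,2H]$, so the diameter is at most $6Hk$. Write the gain as $1/2+g'$, where $0\le g'\le\theta$. Relative to $o$, the biases of $\oplus$ and $\ominus$ are $H(1/2-g')$ and $-H(1/2+g')$. All other biases lie in $[-2Hg',H\theta]$. Thus all these kernels belong to $\mathfrak P$.

The profiles of $q$ are $(1)$, $(1/2,1/2)$ and $(1-1/H,1/H)$. Each level from the doors to the leaves contributes between $mA/2$ and $mA$ to $\kappa$. The other states contribute at most $(m+2)A$. Hence
$$\Xi(q)=O(m\chi\ln S),\qquad\text{where }\chi=\max\{A,\min(A\sqrt k,k)\}.$$

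Fix a $B$-safe learner started at $o$. Let $n_i$ count its visits to door $i$. Put $n^*=\lfloor c_3\chi/\theta^2\rfloor$, with $c_3$ a small absolute constant. Since $B^2\ge HSAT$, we have $n^*\le T/(32H)$.

**Lemma 6** *For each door $i$, there is a prior on alternatives below $i$, with $\mathbb Eg'\ge\theta/4$, for which the following holds. Stop the history on visit $n^*+1$ to door $i$, or at time $T$. Its laws under $q$ and under the prior are within total variation $1/128$.*

**Proof:** Suppose first that $\chi=A$. Under $q$, some action is played at most $n^*/A$ times in expectation at the leaves below $i$ before the stop. Give it $\theta_x=\theta$ at all these leaves. Then $g'\ge\theta/2$, and the Kullback–Leibler divergence is at most $4\theta^2n^*/A\le4c_3$.

Otherwise $\chi=\min(A\sqrt k,k)$. At each leaf below $i$, independently, perturb a uniform action with a uniform sign. Then $\mathbb Eg'\ge\theta H/(2\ell)\ge\theta/4$.

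Stop also before any of these leaves is played more than $\bar n=2n^*/k$ times. This extra stop has probability at most $ke^{-n^*/(3k)}$. That is at most $1/512$ when $c_2$ is small enough in terms of $c_3$. Note that $\theta^2\bar n\le2c_3\le1/8$.

Fix a leaf, and code the outcomes of its action $a$ by $z_1,z_2,\ldots\in\{\pm1\}$. Define
$$F_a^\pm=\tfrac12\Big[\prod_j(1+2\theta z_j)\pm\prod_j(1-2\theta z_j)\Big].$$
The likelihood ratio of the mixture against $q$ is the product, over the leaves, of $F=A^{-1}\sum_aF_a^+$.

Under $q$, a play of $a$ with outcome $z$ changes $F_a^\pm$ by $2\theta zF_a^\mp$, and changes no other term. So the $F_a^\pm$ are martingales, and those of different actions are orthogonal. At the stop, let
$$u=\mathbb E\sum_a(F_a^+-1)^2,\qquad v=\mathbb E\sum_a(F_a^-)^2 .$$
Both sums are submartingales, and the leaf is played at most $\bar n$ times. Hence $u\le4\theta^2\bar nv$ and $v\le4\theta^2\bar n(2+2u)$. It follows that $u\le64\theta^4\bar n^2$.

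By the arithmetic-geometric mean inequality, $F\ge(1-4\theta^2)^{\bar n/2}\ge1/2$. Therefore $\mathbb E[-\ln F]\le\mathbb E(F-1)^2=u/A^2$. Summing over the $k$ leaves, the divergence is at most
$$\frac{256\,\theta^4(n^*)^2}{kA^2}\le256\,c_3^2 .$$
In both cases, Pinsker's inequality concludes. □

**Final control** Use the potential equal to $\pm H/2$ at $\oplus,\ominus$ and to $0$ elsewhere. It shows that the expected reward under the prior is at most $T/2+\varepsilon T+\theta H\,\mathbb En_i+H$. Safety thus gives
$$B\ge\theta T/8-\theta H\,\mathbb En_i-H .$$
Each further visit to a door requires a return to $o$, so
$$\mathbb En_i\le n^*+(1+T/H)\,\mathbb P(n_i>n^*).$$
The hypotheses imply $H\le B\le T$. If $\mathbb P(n_i>n^*)\le1/64$ under the prior, we would get $\mathbb En_i\le T/(16H)$, and then $B\ge4B-H$, which is false.

By Lemma 6, $n_i>n^*$ with probability at least $1/128$ under $q$, for every door $i$. Under $q$, each departure from $o$ has gap $\varepsilon\ell\ge\varepsilon H$. The regret on $q$ is therefore at least
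$$\frac{\varepsilon Hm(n^*+1)}{128}-H=\Omega\Big(\frac{m\chi HT}{B}\Big)-H.\qquad\square$$
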